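# Sharp conditions for the separation of products of independent signals using the kurtosis contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear instantaneous mixtures of dependent sources, each of which is a product of some of the members of a set of independent signals. Castella, Rafi, Comon and Pieczynski studied the kurtosis contrast for one such vector of three sources. Here the number of sources and the way they share their factors are arbitrary. For products of $d\ge2$ factors with fourth moment $m$, the kurtosis is a contrast for every family of products if and only if $m^d\ge\sum_k\binom dk^2\binom{2k}k$. This follows from a sharp fourth-moment inequality for multilinear forms. When the degree is unrestricted, the threshold is a factor kurtosis of 6. It is the same for extraction, for simultaneous separation and for the absence of mixing local maxima. For products of two factors of equal positive kurtosis, we decide each family individually, for global and for local maxima: the answer depends only on the clique number of a graph. Finally, we correct the three-source result and extend it to any number of sign-modulated signals.

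**Keywords:** Blind source separation, Dependent sources, Contrast function, Kurtosis, Multilinear forms, Spurious local maxima

## 1 Introduction

Many algorithms for blind source separation (BSS) maximize the kurtosis of their outputs. For independent sources of non-zero kurtosis, this is justified both for simultaneous (MIMO) separation [1] and for extraction of one source at a time (MISO), where even the local maxima are separating [2]. Both justifications rest on the vanishing of the cross-cumulants, which fails for most dependent sources.

Following [3], Castella et al. [4] examined the sources $(a,a\epsilon,\epsilon)$, where $\epsilon$ is a binary phase shift keying (BPSK) variable independent of $a$. Their Proposition 1 describes the maxima of the kurtosis by listing its critical points with computer algebra. It leaves open larger families of products and the existence of spurious local maxima.

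Other studies treat variance-dependent sources [5,6], or sources whose conditional expectations are linear [7]. A local perturbation result for the kurtosis under weak dependence is given in [8]. Identifiability from zero patterns of cumulant tensors is proved in [9,10], and [10] also discusses when classical methods recover such sources. These identifiability results need genericity conditions, for instance distinct kurtoses at order four in [10]. The sources below may be identically distributed and have large cross-cumulants, including between four distinct sources.

The closest mathematical results are moment inequalities. A unit-variance multilinear form of degree $d$, in factors as in Section 3.1 with fourth moment $m$, has fourth moment at most $\max(9,m)^d$ ([11] and [12, Section 9.1]). The best constant for homogeneous forms in BPSK factors goes back to [11]; see also [13]. Deciding whether the kurtosis is a contrast requires the best constant for $3<m<9$, which we have not found in the literature, together with the cases of equality.

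In a first part, we obtain this constant and deduce the exact validity threshold of the kurtosis contrast for each degree (Proposition 1) and for unrestricted degrees (Proposition 2). In a second part, we give necessary and sufficient conditions for individual families (Propositions 3 and 4). The last of these contains corrected forms of Propositions 1 and 2 of [4].

Section 2 fixes the notation and Section 3 establishes the thresholds. Section 4 treats products of two signals, Section 5 treats sign-modulated signals, and Section 6 concludes.

## 2 Mixture model

### 2.1 Linear mixture

The observation is $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is invertible and the $N\ge2$ real sources are zero-mean, unit-variance and decorrelated. After whitening, a MISO method returns $y=\mathbf g\mathbf s$ with $\|\mathbf g\|=1$, and a MIMO method returns $\mathbf y=\mathbf G\mathbf s$ with $\mathbf G$ orthogonal. We call $\mathbf g$ *separating* if it has exactly one non-zero entry, and *mixing* otherwise.

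### 2.2 Notations and criteria

The kurtosis of $y$ is $\kappa_4^{(y)}=\mathbb E\{y^4\}-3\ge-2$. For $\alpha\ge1$, the two criteria considered in [4] are

$$\mathbf g\mapsto|\kappa_4^{(y)}|^\alpha,\tag{1}$$

$$\mathbf G\mapsto\sum_{i=1}^N|\kappa_4^{(y_i)}|^\alpha.\tag{2}$$

Criterion (1) is a *contrast* if all its global maximizers on the unit sphere are separating. Criterion (2) is a contrast if its global maximizers are exactly the signed permutation matrices. We use the following standard argument.

**Lemma 1.** *Both criteria are contrasts if the sources have positive kurtosis and*

$$|\kappa_4^{(y)}|<\sum_i g_i^2\,\kappa_4^{(s_i)}\qquad\text{for every mixing unit vector }\mathbf g.\tag{3}$$

*Proof.* This is immediate for (1). For (2), apply (3) and Jensen's inequality to each row of $\mathbf G$, then sum. Since the columns have unit norm, (2) is at most $\sum_i(\kappa_4^{(s_i)})^\alpha$, with equality if and only if no row is mixing. □

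For decorrelated unit-variance outputs $y$ and $w$, we also note that

$$\mathbb E\{(y\cos t+w\sin t)^4\}=\mathbb E\{y^4\}+4t\,\mathbb E\{y^3w\}+2t^2\big(3\mathbb E\{y^2w^2\}-\mathbb E\{y^4\}\big)+O(t^3).\tag{4}$$

## 3 A class of product sources

### 3.1 Definition and first properties

> **A1.** The *factors* $z_1,\dots,z_n$ are independent, with $\mathbb E\{z_j\}=\mathbb E\{z_j^3\}=0$, $\mathbb E\{z_j^2\}=1$ and $m_j\triangleq\mathbb E\{z_j^4\}<\infty$. The sources are the products $z_S\triangleq\prod_{j\in S}z_j$, where $S$ runs over a family $\mathcal F$ of $N$ distinct non-empty subsets of $\{1,\dots,n\}$.

The triple of [4] corresponds to $(z_1,z_2)=(a,\epsilon)$ and $\mathcal F=\{\{1\},\{1,2\},\{2\}\}$.

Write $m(U)\triangleq\prod_{j\in U}m_j$, with $m(\emptyset)=1$. By independence, the sources are zero-mean, unit-variance and decorrelated. Moreover,

$$\mathbb E\{z_{S_1}z_{S_2}z_{S_3}z_{S_4}\}=m(S_1\cap S_2\cap S_3\cap S_4)\tag{5}$$

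if every index belongs to an even number of the four sets, and this moment vanishes otherwise.

For an output $y=\sum_Sg_Sz_S$, we put $g_S=0$ outside $\mathcal F$ and define

$$p_S\triangleq g_S^2,\qquad \pi_j\triangleq\sum_{S\ni j}p_S.$$

A source is *active* if $p_S>0$, and a factor is active if $\pi_j>0$.

### 3.2 The kurtosis contrast for products of fixed degree

> **A2.** All members of $\mathcal F$ have the same cardinality $d$.

The *complete family* consists of all $d$-subsets of $\{1,\dots,n\}$. Its *uniform output* is the one whose coefficients $g_S$ are all equal and positive. Define

$$\eta_r\triangleq\sum_{k=0}^r\binom rk^2\binom{2k}k .$$

**Lemma 2.** *The sequence $\eta_r^{1/r}$, $r\ge1$, increases strictly to 9.*

*Proof.* We use a classical representation [14]. Let $\theta_1,\theta_2,\theta_3$ be independent uniform phases and let $R=|e^{i\theta_1}+e^{i\theta_2}+e^{i\theta_3}|^2$. Expanding gives
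$$\mathbb E\{R^r\}=\sum_{a+b+c=r}\Big(\frac{r!}{a!\,b!\,c!}\Big)^2.$$
Summing first over $b+c=k$ with Vandermonde's identity gives $\eta_r$. Thus $\eta_r^{1/r}$ is the $L^r$ norm of a non-constant non-negative variable whose essential supremum is 9. □

The next inequality is the main tool. Grouping terms by symmetric difference is the usual starting point in the BPSK case [11,13]. Here we also keep track of the overlap of each pair of sources.

**Lemma 3.** *Under A1 and A2,*

$$\mathbb E\{y^4\}\le\sum_{S,T}p_S\,p_T\;m(S\cap T)\;\eta_{|S\setminus T|}.\tag{6}$$

*Equality holds for the uniform output of the complete family.*

*Proof.* For disjoint sets $X,X'$ of equal size, let

$$b_{X,X'}\triangleq\sum_{A:\;A\cap(X\cup X')=\emptyset}g_{A\cup X}\,g_{A\cup X'}\,z_A^2 .$$

Since $z_Sz_T=z_{S\cap T}^2\,z_{S\triangle T}$ and $|S\setminus T|=|T\setminus S|$, we have

$$y^2=\sum_{|D|\text{ even}}z_DB_D,\qquad B_D\triangleq\sum_{X\subset D,\;|X|=|D|/2}b_{X,D\setminus X}.$$

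If $D\neq D'$, a factor with index in $D\triangle D'$ has exponent 1 or 3 in every monomial of $z_DB_Dz_{D'}B_{D'}$. The terms $z_DB_D$ are therefore orthogonal. In addition, $B_D$ is independent of $z_D$, and it is a sum of $\binom{2k}k$ terms when $|D|=2k$. The Cauchy–Schwarz inequality yields

$$\mathbb E\{y^4\}=\sum_D\mathbb E\{B_D^2\}\le\sum_{k=0}^d\binom{2k}k\sum_{\substack{X\cap X'=\emptyset\\|X|=|X'|=k}}\mathbb E\{b_{X,X'}^2\}.\tag{7}$$

With $A$ and $A'$ both disjoint from $X\cup X'$,

$$\begin{aligned}\mathbb E\{b_{X,X'}^2\}&=\sum_{A,A'}(g_{A\cup X}\,g_{A'\cup X'})(g_{A'\cup X}\,g_{A\cup X'})\,m(A\cap A')\\&\le\sum_{A,A'}p_{A\cup X}\,p_{A'\cup X'}\,m(A\cap A').\end{aligned}\tag{8}$$

Here we used $uv\le(u^2+v^2)/2$ and the symmetry between $A$ and $A'$.

Put $S=A\cup X$ and $T=A'\cup X'$, so that $S\cap T=A\cap A'$. For a given pair $(S,T)$ and a given $k$, the quadruples $(X,X',A,A')$ correspond bijectively to the choices of $k$-subsets $X\subset S\setminus T$ and $X'\subset T\setminus S$. There are $\binom rk^2$ of these, where $r=|S\setminus T|$. Inserting (8) in (7) gives (6).

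For the uniform output, $b_{X,D\setminus X}$ does not depend on $X$, and the two bracketed products in (8) are equal. Both inequalities are then equalities. □

**Proposition 1.** *Consider sources satisfying A1 and A2, with $d\ge2$.*

- *If $m_j\ge\eta_d^{1/d}$ for all $j$, then (1) and (2) are contrasts, whatever $n$ and $\mathcal F$.*
- *If all $m_j$ equal some $m<\eta_d^{1/d}$, then (1) is not a contrast for the complete family once $n$ is large enough.*
- *If all $m_j$ equal $m$, the supremum of $\mathbb E\{y^4\}$ over $n$, $\mathcal F$ and unit vectors $\mathbf g$ is $\max(m^d,\eta_d)$.*

*Remark 1.* Table 1 lists the first thresholds. For Laplace factors $m=6$, while $\eta_7=272835<6^7$ and $\eta_8=2157759>6^8$. Criterion (1) is therefore a contrast for all families of products of $d$ Laplace signals if and only if $d\le7$.

**Table 1 Smallest factor kurtosis for which (1) is a contrast for every family of degree $d$**

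| $d$ | 2 | 3 | 4 | 5 | $d\to\infty$ |
|---|---|---|---|---|---|
| $\eta_d$ | 15 | 93 | 639 | 4653 | |
| $\eta_d^{1/d}-3$ | 0.873 | 1.531 | 2.028 | 2.414 | 6 |

*Remark 2.* Removing an extracted source leaves a family satisfying the same assumptions. Under the first item, deflation therefore recovers all the sources.

*Proof.* For the first item, let $r=|S\setminus T|$. By Lemma 2,
$$\eta_r\le\eta_d^{r/d}\le m(S\setminus T),$$
and the first inequality is strict when $0<r<d$. Hence (6) gives $\mathbb E\{y^4\}\le\sum_Sp_S\,m(S)$, strictly if two distinct active sets intersect.

If $\mathbf g$ is mixing and the active sets are pairwise disjoint, the active sources are independent. Then $\kappa_4^{(y)}=\sum_Sp_S^2(m(S)-3)$ and the inequality is again strict. Since $m(S)-3\ge12$ and $\kappa_4^{(y)}\ge-2$, we obtain (3), and Lemma 1 applies.

Now let all $m_j$ equal $m$, and let $\mu_n$ be the fourth moment of the uniform output of the complete family. By the equality case of Lemma 3, $\mu_n$ is the average of $m^{|S\cap T|}\eta_{d-|S\cap T|}$ over all pairs of $d$-subsets. The proportion of disjoint pairs tends to 1, so

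$$\lim_{n\to\infty}\mu_n=\eta_d.\tag{9}$$

If $m^d<\eta_d$, then $\eta_d-3>|m^d-3|$. For large $n$, the uniform output thus gives a larger value of (1) than any source. This proves the second item.

Finally, $m^t\eta_{d-t}\le m^t\eta_d^{(d-t)/d}\le\max(m^d,\eta_d)$ for $0\le t\le d$, so (6) gives the upper bound in the third item. A single source and (9) give the lower bound. □

### 3.3 The kurtosis contrast for arbitrary products

We now drop A2. If $0<\pi_j<1$, we can write

$$y=\sqrt{1-\pi_j}\,f+\sqrt{\pi_j}\,z_jh,\tag{10}$$

where $f$ and $h$ do not involve $z_j$, and $f$ and $z_jh$ are decorrelated unit-variance outputs. This is the decomposition used in the inductive proof of Bonami's lemma [12]. We use it to define a path on the unit sphere.

**Lemma 4.** *The function $\varphi_j(t)\triangleq\mathbb E\{(\sqrt{1-t}\,f+\sqrt t\,z_jh)^4\}$ on $[0,1]$ is a polynomial of degree at most two.*

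- *If $m_j\ge9$, it is strictly convex.*
- *If $\mathbf g$ is a local maximizer of $\kappa_4^{(y)}$, then $m_j\mathbb E\{h^4\}\le\mathbb E\{y^4\}$, with equality only if $\varphi_j$ is constant.*

*Proof.* By A1,

$$\varphi_j(t)=(1-t)^2\,\mathbb E\{f^4\}+6t(1-t)\,\mathbb E\{f^2h^2\}+t^2m_j\,\mathbb E\{h^4\}.$$

The coefficient of $t^2$ is $\mathbb E\{(f^2-3h^2)^2\}+(m_j-9)\mathbb E\{h^4\}$. Its first term is at least $(\mathbb E\{f^2-3h^2\})^2=4$, which proves the first item.

At a local maximizer, $\varphi_j$ has a local maximum at the interior point $\pi_j$. It is then either constant or strictly smaller at every other point, in particular at $t=1$. □

**Proposition 2.** *Consider sources satisfying A1.*

- *If every factor has kurtosis at least 6, then (1) and (2) are contrasts, whatever $n$ and $\mathcal F$. Moreover, the local maxima of $\mathbf g\mapsto\kappa_4^{(y)}$ are attained exactly at the outputs $\pm z_S$ for which $S$ is contained in no other member of $\mathcal F$.*
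- *For i.i.d. factors of any kurtosis smaller than 6, there exist $n$ and $\mathcal F$ such that neither (1) nor (2) is a contrast for any $\alpha\ge1$, and $\kappa_4^{(y)}$ has a mixing global maximizer.*

*Remark 3.* The local statement concerns the signed kurtosis. It shows that deflation recovers all the sources even if each step finds only a local maximum.

*Proof.* Assume that all $m_j\ge9$ and let $\mathbf g$ be mixing. Two active sets differ, so $0<\pi_j<1$ for some $j$. Since $\varphi_j$ is strictly convex, $\mathbf g$ is not a local maximizer, and

$$\mathbb E\{y^4\}<(1-\pi_j)\,\mathbb E\{f^4\}+\pi_j\,\mathbb E\{(z_jh)^4\}.$$

Both $f$ and $z_jh$ have fewer active sources than $y$. By induction, $\mathbb E\{y^4\}<\sum_Sp_S\,m(S)$. As $m(S)-3\ge6$ and $\kappa_4^{(y)}\ge-2$, inequality (3) holds and Lemma 1 applies.

At $y=z_S$, for $w=\sum_{T\ne S}w_Tz_T$, Equation (5) gives $\mathbb E\{y^3w\}=0$ and $\mathbb E\{y^2w^2\}=\sum_Tw_T^2\,m(S\cap T)$. The difference $3m(S\cap T)-m(S)$ is positive if $S\subset T$ and negative otherwise. The description of the local maxima follows from (4).

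Now let all $m_j$ equal $m<9$. By Lemma 2 and (9), we can choose $d$, then $n$, so that the uniform output of the complete family has fourth moment $\mu>3m^d+15$. This proves the claims on (1) and on $\kappa_4^{(y)}$. For (2), we need a whole orthonormal basis of outputs with large average kurtosis.

For $\sigma\in\{\pm1\}^n$, let $\mathbf g^\sigma$ have entries $N^{-1/2}\prod_{j\in S}\sigma_j$, and let $y^\sigma$ be its output. The moments of the factors up to order four are invariant under sign changes and permutations. Hence

$$\mathbb E\{(y^\sigma)^4\}=\mu,\qquad\mathbb E\{(y^\sigma)^3z_S\}=\mu\,g^\sigma_S .$$

Also, the average of $(\mathbf g^\sigma)^{\mathsf T}\mathbf g^\sigma$ over $\sigma$ is $\mathbf I/N$.

Suppose that $i-1$ orthonormal rows of $\mathbf G$ have been chosen, and let $\Pi$ be the projector on their orthogonal complement. By averaging, some $\sigma$ satisfies $\|\mathbf g^\sigma\Pi\|^2\ge(N-i+1)/N$. Take $\mathbf g^\sigma\Pi/\|\mathbf g^\sigma\Pi\|$ as row $i$. Hölder's inequality gives

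$$\mu\,\|\mathbf g^\sigma\Pi\|=\mathbb E\{(y^\sigma)^3y_i\}\le\mu^{3/4}\,\mathbb E\{y_i^4\}^{1/4},$$

so that $\mathbb E\{y_i^4\}\ge\mu(N-i+1)^2/N^2$. The average kurtosis of the $N$ outputs is therefore at least $\mu/3-3>|m^d-3|$. By Jensen's inequality, (2) is larger at $\mathbf G$ than at the identity. □

## 4 Products of two signals

Below the thresholds of Section 3, the outcome depends on the family. We now determine it for the following sources.

> **A3.** A1 and A2 hold with $d=2$, and all factors have the same fourth moment $m>3$.

The sources are the edges of a graph on the factors. Let $\omega\ge2$ be its clique number, that is, the largest number of pairwise adjacent vertices.

### 4.1 Reduction to cliques

The next lemma holds in any degree. It adapts the weight-shifting argument of Motzkin and Straus [15], in the hypergraph form of [16].

**Lemma 5.** *Assume A1 with $m_j>3$ for all $j$. At a local maximizer of $\kappa_4^{(y)}$, any two active factors occur together in an active source.*

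*Proof.* Suppose that the active factors $u$ and $v$ do not. Then
$$y=f+\sqrt{\pi_u}\,z_uh_u+\sqrt{\pi_v}\,z_vh_v,$$
where $f,h_u,h_v$ involve neither $z_u$ nor $z_v$, and $\mathbb E\{h_u^2\}=\mathbb E\{h_v^2\}=1$. Replacing $(\pi_u,\pi_v)$ by $(\pi_u+t,\pi_v-t)$ preserves the variance. The fourth moment becomes a quadratic in $t$ with leading coefficient

$$3\,\mathbb E\{(h_u^2-h_v^2)^2\}+(m_u-3)\,\mathbb E\{h_u^4\}+(m_v-3)\,\mathbb E\{h_v^4\}>0 .$$

It cannot have a local maximum at $t=0$. □

Under A3, let $q_t$ be the sum of $p_Sp_T$ over ordered pairs of edges with $|S\cap T|=t$, so that $q_0+q_1+q_2=1$. Let $\Gamma$ be the sum, over all 4-cycles, of the product of the four coefficients $g_S$.

**Lemma 6.** *Under A3, if $\nu\ge3$ factors are active, then*

$$\mathbb E\{y^4\}=m^2q_2+3mq_1+3q_0+24\Gamma,\qquad 24\Gamma\le12q_0,\qquad 24\Gamma\le3(\nu-3)q_1.\tag{11}$$

*Both bounds are equalities for the uniform output on a clique.*

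*Proof.* Four edges cover every vertex an even number of times only if they coincide in pairs or form a 4-cycle. The identity then follows from (5).

For a cycle with consecutive squared coefficients $p_1,\dots,p_4$, the product of the coefficients is at most $(p_1p_3+p_2p_4)/2$. It is also at most $(p_1p_2+p_2p_3+p_3p_4+p_4p_1)/4$. Two disjoint edges lie in at most two 4-cycles, and two adjacent edges lie in at most $\nu-3$ active ones. Summing gives the bounds, and every step is an equality for the uniform output on a clique. □

### 4.2 Global and local maxima

**Proposition 3.** *For sources satisfying A3:*

*(i) Criterion (1) is a contrast if and only if $(\omega-3)(15-m^2)<4m(m-3)$.*

*(ii) All local maximizers of $\mathbf g\mapsto\kappa_4^{(y)}$ are separating if and only if $3(\omega-3)(5-m)\le m(m-3)$.*

*Remark 4.* Both conditions hold for all $m>3$ when $\omega\le3$. They hold for all graphs exactly when $m\ge\sqrt{15}$ and $m\ge5$, respectively. For $\sqrt{15}\le m<5$, the kurtosis is thus always a contrast, but a large clique creates spurious local maxima.

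*Proof.* (i) Since $m^2-3>2$, maximizing (1) amounts to maximizing $\mathbb E\{y^4\}$. Assume the stated inequality and let $\mathbf g$ be a mixing maximizer. By Lemma 5, its active edges form a clique on $\nu$ vertices, with $3\le\nu\le\omega$. By (11),

$$m^2-\mathbb E\{y^4\}=m(m-3)q_1+(m^2-3)q_0-24\Gamma.$$

If $\nu=3$, this is positive. If $\nu\ge4$, then $Q\triangleq\min(12q_0,\,3(\omega-3)q_1)$ is positive and $24\Gamma\le Q$, so

$$m^2-\mathbb E\{y^4\}\ge\frac{4m(m-3)-(\omega-3)(15-m^2)}{12(\omega-3)}\;Q.\tag{12}$$

In both cases $\mathbb E\{y^4\}<m^2$, a contradiction.

If the stated inequality fails, then $\omega\ge4$, and (12) is an equality for the uniform output on a largest clique. This mixing output has fourth moment at least $m^2$, so some global maximizer is mixing.

(ii) *Sufficiency.* Let $\mathbf g$ be a mixing local maximizer and put $\mu=\mathbb E\{y^4\}$. Its active edges again form a clique on $\nu\ge3$ vertices, so $0<\pi_j<1$ for every active $j$. With $j$ ranging over the active vertices, put

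$$\rho_j\triangleq\pi_j^{-2}\sum_{S\ni j}p_S^2,\qquad\rho\triangleq\max_j\rho_j,\qquad P\triangleq\sum_j\pi_j^2 .$$

Then $\sum_j\pi_j=2$, $P=2q_2+q_1$ and $2q_2\le\rho P$. Three applications of the Cauchy–Schwarz inequality give

$$P=\sum_j\sum_{i\ne j}p_{\{i,j\}}\pi_i\le\sqrt\rho\sum_j\pi_j\sqrt{P-\pi_j^2}\le\sqrt{2\rho\Big(2P-\sum_j\pi_j^3\Big)}\le\sqrt{\rho\,(4P-P^2)}.$$

The last step is $P^2\le2\sum_j\pi_j^3$. Hence $(1+\rho)P\le4\rho$, with equality only if every active $\pi_j$ equals $2/\nu$.

In (10), $h$ is a linear form in the factors, so $\mathbb E\{h^4\}=3+(m-3)\rho_j$. Lemma 4 then gives $\mu-3m\ge m(m-3)\rho$.

For an upper bound, combine the two bounds in (11) with weights $\theta=\min(1,(m-1)/4)$ and $1-\theta$. We have $3+12\theta\le3m$, and the hypothesis gives $3(1-\theta)(\nu-3)\le m(m-3)/4$. Therefore

$$\rho\le\frac{\mu-3m}{m(m-3)}\le q_2+\frac{q_1}4=\frac{P+2q_2}4\le\frac{(1+\rho)P}4\le\rho .$$

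Equality holds throughout. Thus every mixing local maximizer has $\pi_j=2/\nu$ for all active $j$. By Lemma 4, $\varphi_j$ is also constant for a vertex $j$ with $\rho_j=\rho$. A small move along this path gives another local maximizer with the same active edges and with $\pi_j\ne2/\nu$. This is a contradiction.

*Necessity.* Suppose that $3(\omega-3)(5-m)>m(m-3)$, which forces $\omega\ge4$. Let $y$ be the uniform output on a largest clique, and put $K=\binom\omega2$ and $\mu=\mathbb E\{y^4\}$. Lemma 3 gives

$$K\mu=m^2+6(\omega-2)m+15\binom{\omega-2}2 .$$

By symmetry and (5), $\mathbb E\{y^3z_S\}=\mu g_S$ for every edge $S$. In view of (4), it suffices to prove that $3\mathbb E\{y^2w^2\}<\mu$ for every unit-variance output $w$ decorrelated from $y$.

The quadratic form $w\mapsto\mathbb E\{y^2w^2\}$ is block diagonal when edges are grouped by their sets of endpoints outside the clique. There are three kinds of blocks.

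- *Two endpoints outside.* Here $\mathbb E\{y^2w^2\}=1<\mu/3$.

- *One endpoint $v$ outside.* Some clique vertex $j$ is not adjacent to $v$. Hence $w=z_v\ell$, where $\ell$ is a linear form in the other $\omega-1$ clique factors. On these, the matrix $\mathbb E\{y^2z_iz_k\}$ has a constant diagonal and constant positive off-diagonal entries. The form is thus largest when $\ell$ has equal coefficients, that is, when $\ell=h$ in (10). Expanding $\mathbb E\{y^3z_jh\}=\mu\sqrt{\pi_j}$ gives
$$\mu=3(1-\pi_j)\mathbb E\{f^2h^2\}+m\pi_j\mathbb E\{h^4\}>3(1-\pi_j)\mathbb E\{f^2h^2\}+3\pi_j\mathbb E\{h^4\}=3\mathbb E\{y^2h^2\}.$$

- *No endpoint outside.* By (5), $K\,\mathbb E\{y^2z_Sz_T\}$ equals $\Delta\triangleq m^2+2(\omega-2)m+\binom{\omega-2}2$ for $S=T$. It equals $2(m+\omega-3)$ for adjacent edges and 6 for disjoint edges. The adjacency matrix of the edges is $\mathbf M^{\mathsf T}\mathbf M-2\mathbf I$, where the vertex–edge incidence matrix satisfies $\mathbf M\mathbf M^{\mathsf T}=(\omega-2)\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}$. Its largest eigenvalue on vectors of zero sum is therefore $\omega-4$. Since $m+\omega-6>0$,
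$$K\,\mathbb E\{y^2w^2\}\le\lambda\triangleq\Delta-6+2(m+\omega-6)(\omega-4).$$
Substitution gives $K\mu-3\lambda=2\,[\,3(\omega-3)(5-m)-m(m-3)\,]>0$.

The output $y$ is thus a strict local maximum, and it is mixing. □

## 5 Sign-modulated signals

We finally return to the setting of [4], in which some factors are BPSK.

> **A4.** A1 holds. The factors are amplitudes $a_1,\dots,a_B$ and BPSK variables, and each source contains at most one amplitude. No four distinct members of $\mathcal F$ cover every index an even number of times.

Group $b\ge1$ consists of the sources containing $a_b$, and group 0 of those containing no amplitude. Empty groups are ignored. Let $n_b$ be the size of group $b$ and let $\kappa_b$ be the kurtosis of its sources, so that $\kappa_0=-2$. Define

$$c_b\triangleq3(\kappa_b+2)-\frac{2(\kappa_b+3)}{n_b},\qquad\bar\kappa\triangleq\max_b|\kappa_b|.$$

**Proposition 4.** *For sources satisfying A4 with $\bar\kappa>0$:*

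*(i) Criterion (1) is a contrast if and only if $c_b<\bar\kappa$ for every group with $n_b\ge2$. Its maximizers then extract exactly the sources with $|\kappa_b|=\bar\kappa$.*

*(ii) All local maximizers of (1) are separating if and only if $c_b\le0$ for every group with $n_b\ge2$.*

*Remark 5.* For $(a,a\epsilon,\epsilon)$, write $\kappa=\kappa_4^{(a)}$. Criterion (1) is a contrast if and only if $\kappa<-1/2$. It has no mixing local maximum if and only if $\kappa\le-3/2$, which settles the question raised in Remark 2 of [4]. For $(a,a\epsilon)$, it is a contrast if and only if $\kappa<-1$.

These ranges differ from Propositions 1 and 2 of [4], whose expansion omits the multinomial coefficient 6 in

$$\kappa_4^{(y)}=\kappa(g_1^4+g_2^4)+6(\kappa+2)g_1^2g_2^2-2g_3^4 .$$

As a check, $(a+a\epsilon)/\sqrt2$ equals $\sqrt2\,a$ or 0 with equal probability, so its kurtosis is $2\kappa+3$.

*Proof.* Let $P_b$ be the sum of $p_S$ over group $b$. Under A4, only quadruples of sets that coincide in pairs contribute in (5). Hence

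$$\kappa_4^{(y)}=\sum_{b:\,P_b>0}K_bP_b^2,\qquad K_b\triangleq3(\kappa_b+2)-2(\kappa_b+3)\sum_{S\text{ in group }b}(p_S/P_b)^2 .$$

Each $K_b$ is a strictly concave function of the proportions $p_S/P_b$. Its minimum $\kappa_b$ is reached exactly when one source of the group is active. Its maximum $c_b$ is reached at equal proportions.

(i) Under the stated condition, $|K_b|\le\bar\kappa$, with equality only if a single source of the group is active. Also $\sum_bP_b^2\le1$, with equality only if a single group is active. This proves sufficiency and identifies the maximizers. Conversely, if $c_b\ge\bar\kappa$ and $n_b\ge2$, equal coefficients on group $b$ do at least as well as any source.

(ii) At a local maximizer of (1) we have $\kappa_4^{(y)}\ne0$, because a non-zero homogeneous polynomial cannot vanish on an open subset of the sphere. Let $\delta$ be the sign of $\kappa_4^{(y)}$. With the proportions fixed, stationarity in the non-zero $P_b$ gives $\delta K_bP_b=|\kappa_4^{(y)}|>0$. Thus $\delta\kappa_4^{(y)}$ is strictly convex in these variables, and only one group $b$ can be active.

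If the maximizer is mixing, then $n_b\ge2$, and the condition $c_b\le0$ forces $\delta=-1$. But $-K_b$ is strictly convex in the proportions, so it has no mixing local maximum. This proves sufficiency.

Conversely, let $c_b>0$ and $n_b\ge2$. Near the vector with equal coefficients on group $b$ and zeros elsewhere, there is a constant $C$ such that
$$0<\kappa_4^{(y)}\le c_bP_b^2+C(1-P_b)^2\le c_b .$$
This vector is therefore a mixing local maximizer. □

## 6 Conclusion

We have determined how large the kurtosis of independent signals must be for the classical kurtosis contrast to separate every family of their products. The threshold is $\eta_d^{1/d}-3$ in degree $d\ge2$, and 6 when the degree is unrestricted. For products of two factors of equal positive kurtosis, and for sign-modulated signals, we have also characterized the individual families whose global or local maxima are all separating.

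All results concern exact cumulants, and finite samples have not been studied. Two thresholds remain undetermined at fixed degree. For the absence of mixing local maxima of $\kappa_4^{(y)}$ when $d\ge3$, our results place the threshold between $\eta_d^{1/d}-3$ and 6. For the MIMO criterion (2), Proposition 1 gives only a sufficient condition.
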